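# The Cost of Common Principal Axes in Bayesian Repulsive Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of the repulsive Gaussian mixture model of Xie and Xu (2017) assumes that all covariance matrices have the same principal axes, so that every component is a product density. We study how many components this assumption forces when the data come from one correlated Gaussian in $\mathbb R^p$.

Reaching $L_1$ error $\epsilon$ with product densities of any shape requires at least a constant times $(\log 1/\epsilon)^q$ components. Here $q$ is the largest rank of an off-diagonal block of the covariance matrix, and generically $q=\lfloor p/2\rfloor$. Our main result is a construction: every nondegenerate Gaussian with rational covariance matrix is an exact countable mixture of product densities in which $O((\log 1/\epsilon)^{p/2}\log\log 1/\epsilon)$ components carry all but $\epsilon$ of the mass. For even $p$ and rational covariance with $q=p/2$, the exponent is therefore exactly $p/2$. Gaussian components with a common diagonal covariance generically need an exponent of at least $p-\sqrt{2p}$.

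For these rational truths, no repulsive prior with product components can both contract at a polynomial rate and use $o((\log n)^{p/2})$ components. A prior whose components are products of sufficiently narrow univariate Gaussian mixtures attains this order up to a factor $\log\log n$.

## 1 Introduction

Repulsive priors are used in mixture modeling to discourage redundant components (Petralia et al., 2012). Xie and Xu (2017) brought them into nonparametric density estimation with the repulsive Gaussian mixture (RGM) model. Their Theorem 4 gives the $L_1$ contraction rate $(\log n)^t/\sqrt n$, with any $t>p+1$ in the best case. For location mixtures, their Theorem 5 bounds the posterior tail of the number of components $K$, and their Corollary 1 concludes that $K=o(n)$. This leaves open how small $K$ can be made.

One obstacle is their condition A4, which asks that a single orthogonal matrix diagonalize every component covariance. The condition is introduced to control metric entropy, but it also makes the coordinates independent within each component. All dependence in the data must then be produced by mixing, and a single tilted Gaussian cluster has to be broken into pieces. This paper counts the pieces.

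The effect is known qualitatively. Bauer and Curran (2004) discuss spurious latent classes caused by misspecified within-class dependence. Cai et al. (2021) prove that the posterior of $K$ diverges under misspecification. For location mixtures with a fixed Gaussian kernel, the necessary number of components is well understood (Ghosal and van der Vaart, 2001; Polyanskiy and Wu, 2020; Ma et al., 2024). For components of arbitrary product form, the rank of a matrix unfolding is a standard lower bound (Kasahara and Shimotsu, 2014).

Upper bounds for product components are harder, because they are bounds on nonnegative tensor rank. The natural method is to write the Gaussian as an $r$-factor model and apply quadrature to the factors, which costs $(\log 1/\epsilon)^r$ components. However, a generic covariance matrix needs $r\ge p-\sqrt{2p}$ (Ledermann, 1937; Shapiro, 1982), while unfoldings give an exponent of at most $p/2$.

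Two other lines of work are close to ours. Rohrbach et al. (2022) bound the tensor-train ranks of Gaussian densities in terms of off-diagonal blocks of the precision matrix. These are again ranks of unfoldings, and they do not yield a mixture with that many components. Li and El Gamal (2017) represent log-concave densities exactly as countable mixtures of products with finite entropy, using a dyadic decomposition of the region under the graph. Their components are uniform on cubes, so the truncation error decays only polynomially.

We prove three results.

1. We give the lower bounds stated in the abstract (Theorem 1). They apply to every posterior with product components that contracts at a polynomial rate, whatever the strength of the repulsion (Corollary 1).
2. For every rational covariance matrix, we construct an exact decomposition with exponent $p/2$ (Theorem 2). This is the main contribution. When $p$ is even and some $p/2\times p/2$ off-diagonal block is nonsingular, it closes the gap above, up to a factor $\log\log 1/\epsilon$.
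3. For such truths, we give a repulsive prior whose posterior attains the exponent $p/2$, provided the kernel variance is rational and below the smallest eigenvalue of the covariance. It contracts at rate $(\log n)^t/\sqrt n$ for every $t>p/4+1$ (Theorem 3).

The upper bounds keep the within-component independence imposed by A4, but they allow non-Gaussian margins. We do not claim that the original RGM posterior attains them.

Section 2 describes the models, Section 3 states the results, and Section 4 lists what remains open. All proofs are in the Supplementary Material.

## 2 Repulsive Mixtures of Product Densities

Fix $p\ge2$ and take the common principal axes as coordinate axes. A *product function* has the form $\prod_{i=1}^pu_i(y_i)$. We consider densities

$$
f(y)=\sum_{k=1}^Kw_k\prod_{i=1}^pf_{ki}(y_i),\tag{2.1}
$$

where $w$ is a probability vector and the $f_{ki}$ are densities on $\mathbb R$.

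In the RGM model under A4, each $f_{ki}$ is Gaussian with variance in $[\underline\sigma^2,\overline\sigma^2]$. The prior density of the component means $m_1,\dots,m_K\in\mathbb R^p$ contains one of the two factors

$$
h_K=\min_{k<k'}g(\|m_k-m_{k'}\|),\qquad h_K=\Big[\prod_{k<k'}g(\|m_k-m_{k'}\|)\Big]^{1/K},\tag{2.2}
$$

with $h_1=1$.

For the upper bound we let each margin be a Gaussian mixture, in the spirit of mixtures of mixtures (Malsiner-Walli et al., 2017). Fix $\sigma^2,\tau^2>0$ and $g(x)=x/(g_0+x)$ with $g_0\ge0$, where $g_0=0$ means $g\equiv1$. Let $\phi_{\sigma^2}$ be the $\mathrm N(0,\sigma^2)$ density, put $J_K=\lceil K^{2/p}\rceil$, and set

$$
f_{ki}(x)=\sum_{l=1}^{J_K}v_{kil}\,\phi_{\sigma^2}(x-\mu_{kil}),\qquad m_{ki}=\sum_{l=1}^{J_K}v_{kil}\,\mu_{kil}.
$$

Write $\theta=(w,v,\mu)$. Under the law $\Lambda_K$, the vectors $w$ and $v_{ki}$ are uniform on their simplices, the $\mu_{kil}$ are $\mathrm N(0,\tau^2)$, and all of these are independent. The *nested repulsive prior* is

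$$
\Pi(K,\mathrm d\theta)\propto\exp(-K^{1+4/p})\,h_K(m_1,\dots,m_K)\,\Lambda_K(\mathrm d\theta),\qquad K\ge1,\tag{2.3}
$$

with either choice in (2.2). Since $h_1=1$ and $h_K\le1$, its normalizing constant lies in $[e^{-1},1]$. The prior does not depend on $n$. Its tail in $K$ is thinner than the Poisson-type tail used by Xie and Xu. Throughout, $K$ counts the product components in (2.1).

## 3 Theoretical Properties

### 3.1 Preliminaries and Notation

The observations $y_1,\dots,y_n$ are i.i.d. with law $\mathbb P_0=\mathrm N(0,\Sigma_0)$ and density $f_0$, where $\Sigma_0$ is positive definite. We write $\Pi_n$ for the posterior and $L=\log(1/\epsilon)$. Constants, including those hidden in $\lesssim$, may depend on $p$, $\Sigma_0$ and the hyperparameters, but not on $\epsilon$ or $n$.

Let $N(\epsilon)$ be the least $K$ for which some density (2.1) satisfies $\|f-f_0\|_1\le\epsilon$. Let $N_{\rm loc}(\epsilon)$ be the same quantity for Gaussian components that share one diagonal covariance $D\preceq\overline\sigma^2I$, which may depend on $\epsilon$.

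Two ranks govern these numbers:

$$
q=\max_{S\subset\{1,\dots,p\}}\operatorname{rank}\Sigma_0[S,S^c],\qquad
r=\min\{\operatorname{rank}(\Sigma_0-D):D\text{ diagonal},\ 0\preceq D\preceq\Sigma_0\}.
$$

Thus $r$ is the number of factors in factor analysis. Outside a proper algebraic subset of covariance matrices, $q=\lfloor p/2\rfloor$ and $r\ge p-\sqrt{2p}$. The latter is Ledermann's parameter count: symmetric matrices of rank $r$ have codimension $(p-r)(p-r+1)/2$, and $D$ supplies only $p$ parameters.

The construction needs one arithmetic condition on a positive definite matrix $\Sigma$.

**R.** For some positive diagonal matrix $T$, the off-diagonal entries of $T\Sigma^{-1}T$ are integers.

Condition R holds if $\Sigma$ has rational entries. It also holds if all correlations, or all partial correlations, are rational.

**Example.** Let $\Sigma_0=5I-H$ with $H_{ij}=1/(i+j)$. Hilbert's inequality gives $\|H\|\le\pi$, so $\Sigma_0\succ I$, and both $\Sigma_0$ and $\Sigma_0-I$ satisfy R. Every square submatrix of $H$ is a nonsingular Cauchy matrix, so $q=\lfloor p/2\rfloor$. For diagonal $D$, all off-diagonal entries of $\Sigma_0-D$ are negative. Its smallest eigenvalue is therefore simple by the Perron–Frobenius theorem, and $r=p-1$.

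### 3.2 Lower Bounds on the Number of Components

The first theorem combines matrix unfolding with the trigonometric moment argument of Ma et al. (2024).

**Theorem 1.** *For every positive definite $\Sigma_0$ and all sufficiently small $\epsilon$,*

$$
N(\epsilon)\gtrsim L^q,\qquad N_{\rm loc}(\epsilon)\gtrsim L^r .
$$

Taking $\epsilon=n^{-a}$ gives a statement about posteriors.

**Corollary 1.** *Consider any priors on densities of the form (2.1), possibly depending on $n$. Suppose that $\Pi_n(\|f-f_0\|_1>n^{-a})\to0$ in $\mathbb P_0$-probability for some $a>0$. Then, for some $c>0$,*

$$
\Pi_n\big(K<c(\log n)^q\big)\to0\quad\text{in }\mathbb P_0\text{-probability}.
$$

*If the components are Gaussian with a common diagonal covariance bounded by $\overline\sigma^2I$, then $q$ can be replaced by $r$.*

**Remark 1.** If $\Sigma_0\succeq\underline\sigma^2I$, then $f_0$ satisfies condition A0 of Xie and Xu, with mixing law $\mathrm N(0,\Sigma_0-\underline\sigma^2I)$. Under their conditions A1–A4 and B1–B5, their Theorem 4 then supplies the hypothesis of Corollary 1. They also ask about repulsion that grows with $n$. By Theorem 1, any repulsion strong enough to force $K=o((\log n)^q)$ forces an estimation error of $n^{-o(1)}$.

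### 3.3 An Exact Decomposition with Exponent $p/2$

Assume that $\Sigma_0$ satisfies R. Rescaling the coordinates preserves product densities and $L_1$ distances, so we may take $T=I$. Then $f_0=\psi G$, where $\psi$ is a positive product function and

$$
G(z)=\exp\Big(\sum_{i<j}B_{ij}z_iz_j\Big)
$$

for a symmetric integer matrix $B$ with zero diagonal. For $z,z'\in\mathbb C^p$,

$$
G(z+z')=G(z)G(z')\exp(z^{\mathrm T}Bz').\tag{3.1}
$$

Let $\zeta=\sqrt\pi(1+\mathrm i)$, so that $\zeta^2=2\pi\mathrm i$ and $2<|\zeta|<3$. Then $G(\zeta m)=1$ for every $m\in\mathbb Z^p$, and (3.1) gives

$$
G(a+\zeta m)=G(a)\prod_{i=1}^p\exp\big(\zeta m_i(Ba)_i\big),\qquad a\in\mathbb C^p,\ m\in\mathbb Z^p.\tag{3.2}
$$

In words, $G$ is a product function on each coset of $\zeta\mathbb Z^p$. This periodicity of integer quadratic phases is familiar from the Zak transform and from lattice codes for oscillators (Zak, 1967; Gottesman et al., 2001).

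Polynomial interpolation of $G$ on a cube of side $R$ takes about $R^2$ nodes per coordinate. We place these nodes in about $R$ cosets. For integers $\kappa,R\ge1$, let $I_R$ be Lagrange interpolation at the complex nodes

$$
t_j=\frac{\zeta j}{\kappa R},\qquad 0\le j<\kappa R^2,\tag{3.3}
$$

and let $P_R=I_R^{\otimes p}G$. The nodes fall into $\kappa R$ cosets of $\zeta\mathbb Z$. By (3.2), $P_R$ is a sum of only $(\kappa R)^p$ product functions. Taking $R$ of order $\sqrt L$ explains the exponent $p/2$.

These product functions are complex and cancel heavily, so they are far from a mixture. To obtain positive weights we pass through all dyadic scales. The next lemma shows that the change between consecutive scales is a short sum of products that are *individually* small. For $d\in\mathbb R^p$, put

$$
e_d(x)=\frac{G(x)}{G(x+d)}=\frac{\exp(-x^{\mathrm T}Bd)}{G(d)},
$$

which is a product function of $x$.

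**Lemma 1.** *There is a constant $C_*$, depending only on $B$, with the following property. Let $\kappa\ge C_*$ and $R\ge1$ be integers, and put $\delta=(C_*/\kappa)^{\kappa R^2}$. Then, on $[0,R]^p$:*

*(i) $|P_R-G|\le\delta$;*

*(ii) for every $d\in\{0,R\}^p$, the function $e_d(x)P_{2R}(x+d)-P_R(x)$ is a sum of at most $C_*(\kappa R)^p$ continuous complex product functions whose supremum norms add up to at most $\delta$.*

Small terms can be absorbed into a positive constant.

**Lemma 2.** *Let $t>0$, and let $V$ be a sum of $s$ bounded complex product functions on a box, whose supremum norms add up to at most $2^{1-p}t$. Then $t+\operatorname{Re}V$ is a sum of at most $4^{p-1}s+1$ bounded nonnegative product functions.*

These two lemmas lead to the main result.

**Theorem 2.** *Suppose that $\Sigma_0$ satisfies R. Then $f_0=\sum_{k\ge1}w_kf_k$ for product densities $f_k$ and weights $w_k\ge0$ such that, for some $C,c>0$,*

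$$
\sum_{k>K}w_k\le C\exp\big\{-c\,(K/\log K)^{2/p}\big\},\qquad K\ge2.
$$

*For small $\epsilon$, some mixture of $O(L^{p/2}\log L)$ product densities supported in $[-C\sqrt L,C\sqrt L]^p$ is within $L_1$ distance $\epsilon$ of $f_0$. If in addition $p$ is even and $q=p/2$, then*

$$
L^{p/2}\lesssim N(\epsilon)\lesssim L^{p/2}\log L .
$$

For the Example in dimension ten, $N(\epsilon)=L^{5+o(1)}$, whereas $N_{\rm loc}(\epsilon)\gtrsim L^9$.

**Remark 2.** Rational matrices are dense. Hence no lower bound on $N(\epsilon)$ with exponent above $p/2$ holds throughout a nonempty open set of covariance matrices. The constants in Theorem 2 depend on the integers $B_{ij}$, so the theorem does not extend to all matrices by continuity.

**Remark 3.** Coordinatewise transformations preserve product laws. The exact decomposition therefore passes, with the same weights, to every distribution with a nondegenerate Gaussian copula whose correlations are rational.

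### 3.4 Posterior Number of Components and Contraction Rate

The decomposition supplies enough prior mass to reach the bound of Corollary 1.

**Theorem 3.** *Let $\Pi$ be the nested repulsive prior (2.3). Suppose that $\Sigma_0-\sigma^2I$ is positive definite and satisfies R. Put*

$$
\epsilon_n=\frac{(\log n)^{p/4+1}(\log\log n)^{1/2+2/p}}{\sqrt n}.
$$

*There are constants $c,C>0$ such that, in $\mathbb P_0$-probability,*

$$
\Pi_n\Big(\|f-f_0\|_1\le C\epsilon_n,\quad c(\log n)^q\le K\le C(\log n)^{p/2}\log\log n\Big)\to1 .
$$

*In particular, if $p$ is even and $q=p/2$, the posterior of $\log K/\log\log n$ concentrates at $p/2$.*

**Remark 4.** The theorem holds for every fixed $g_0\ge0$, including the independent prior $g_0=0$. When $q=p/2$, repulsion thus leaves the exponent of $K$ unchanged. The rate $\epsilon_n$ is an upper bound at the stated truths, and we do not claim that it is optimal.

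## 4 Conclusion

Common principal axes place a limit on parsimony that repulsion cannot remove without losing polynomial accuracy. For a rational Gaussian in even dimension with a nonsingular $p/2\times p/2$ off-diagonal block, the limit is $(\log n)^{p/2+o(1)}$ components, and flexible margins attain it.

Several questions remain. In odd dimension, the generic lower and upper exponents differ by $1/2$. We do not know whether the factor $\log L$ is necessary, or whether almost every covariance matrix has a larger exponent than the rational ones. We also do not know whether Gaussian components with unequal diagonal covariances can match Theorem 2.

---

# Supplementary Material

## A Proof of Theorem 1

The bounds are trivial when the exponent is zero, so assume $q,r\ge1$.

**A Gaussian Toeplitz matrix.** For integers $s,m\ge1$, let $\mathcal U=m^{-1/2}\{1,\dots,m\}^s$ and

$$
W=\big[e^{-\|u-v\|^2/2}\big]_{u,v\in\mathcal U}.
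$$

The functions $e^{\mathrm iu\cdot x}$, $u\in\mathcal U$, are orthogonal on $[-\pi\sqrt m,\pi\sqrt m]^s$. Restricting the integral below to that cube gives, for every complex vector $\lambda$,

$$
\lambda^*W\lambda=\int_{\mathbb R^s}\Big|\sum_u\lambda_ue^{\mathrm iu\cdot x}\Big|^2\frac{e^{-\|x\|^2/2}}{(2\pi)^{s/2}}\,\mathrm dx\ \ge\ e^{-s\pi^2m/2}\|\lambda\|^2 .
$$

Suppose that a matrix $W'$ satisfies

$$
\max_{u,v}|W'_{uv}-W_{uv}|\le\epsilon\,e^{Cm}\tag{A.1}
$$

for a constant $C$. Then $\|W'-W\|\le m^s\epsilon e^{Cm}$. For $m=\lfloor cL\rfloor$ with $c$ small enough, this is below $e^{-s\pi^2m/2}$. Hence $W'$ has full rank $m^s\gtrsim L^s$.

It remains to find such a $W'$ of rank at most $K$. We use that $\|u\|^2\le sm$ on $\mathcal U$, and that $\|f-f_0\|_1\le\epsilon$ implies $|\hat f-\hat f_0|\le\epsilon$ for the characteristic functions.

**Product components.** Take $s=q$ and a set $S$ with $\operatorname{rank}\Sigma_0[S,S^c]=q$. Choose real matrices $A,A'$ with $A^{\mathrm T}\Sigma_0[S,S^c]A'=-I_q$. Splitting the frequency vector according to $(S,S^c)$,

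$$
\hat f_0(Au,A'v)=\alpha(u)\,\alpha'(v)\,e^{-\|u-v\|^2/2},
$$

where $\alpha$ and $\alpha'$ are exponentials of fixed real quadratic forms. Thus

$$
W'_{uv}=\frac{\hat f(Au,A'v)}{\alpha(u)\alpha'(v)}
$$

satisfies (A.1). Each component in (2.1) contributes a matrix of rank at most one, so $K\gtrsim L^q$.

**A common covariance.** Let $f=F*\mathrm N(0,D)$, where $F$ has $K$ atoms. Then

$$
\big|\hat F(\xi)-e^{-\xi^{\mathrm T}(\Sigma_0-D)\xi/2}\big|\le\epsilon\,e^{\overline\sigma^2\|\xi\|^2/2}.\tag{A.2}
$$

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\Sigma_0-D$. By the definition of $r$, the continuous function $\max(-\lambda_p,\lambda_r)$ is positive on the compact set of diagonal matrices $0\preceq D\preceq\overline\sigma^2I$. Let $\eta>0$ be its minimum.

If $\lambda_p\le-\eta$, then (A.2) at a unit eigenvector gives $e^{\eta/2}\le1+\epsilon e^{\overline\sigma^2/2}$, which fails for small $\epsilon$. So $\lambda_r\ge\eta$, and there is a matrix $A$ with $A^{\mathrm T}(\Sigma_0-D)A=I_r$ and $\|A\|\le\eta^{-1/2}$. With $s=r$, the matrix $W'_{uv}=\hat F(A(u-v))$ has rank at most $K$ and satisfies (A.1) by (A.2). Hence $K\gtrsim L^r$. ∎

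## B Proofs for the Exact Decomposition

Put $b=1+\sum_{i,j}|B_{ij}|$, an integer. For complex vectors $z,z'$,

$$
|(Bz)_i|\le b\|z\|_\infty,\qquad |z^{\mathrm T}Bz'|\le b\|z\|_\infty\|z'\|_\infty,\qquad |G(z)|^{\pm1}\le e^{b\|z\|_\infty^2/2}.
$$

### Proof of Lemma 1

All constants in this proof depend only on $B$, and not on $\kappa$ or $R$.

**Step 1: univariate estimates.** Let $\nu=\kappa R^2$, and let $\ell_j$ be the Lagrange basis for the nodes (3.3). The nodes have modulus at most $3R$ and are equally spaced, with spacing at least $2/(\kappa R)$. For $x\in[0,R]$ we have $|x-t_j|\le4R$, so

$$
\sum_j\sup_{[0,R]}|\ell_j|\le\sum_{j=0}^{\nu-1}\frac{(2\nu)^{\nu-1}}{j!\,(\nu-1-j)!}=\frac{(4\nu)^{\nu-1}}{(\nu-1)!}\le(4e)^\nu.\tag{B.1}
$$

For an entire function $u$, the Hermite–Genocchi formula bounds $|u(x)-I_Ru(x)|$ by $\prod_j|x-t_j|\cdot\sup|u^{(\nu)}|/\nu!$. The supremum is over the convex hull of $x$ and the nodes. Write $u_\eta(z)=e^{\eta z}$. For complex $\eta$ with $|\eta|\le8bR$,

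$$
\sup_{[0,R]}|I_Ru_\eta-u_\eta|\le\frac{(32bR^2)^\nu}{\nu!}\,e^{24bR^2}\le\Big(\frac{32eb\,e^{24b}}{\kappa}\Big)^{\nu}.\tag{B.2}
$$

Both bounds also hold with $2R$ in place of $R$.

**Step 2: the interpolant of the larger cube.** Fix $d\in\{0,R\}^p$ and put $\rho=Bd$, so that $|\rho_i|\le bR$. Let $t'_j,\ell'_j$ be the nodes and basis of $I_{2R}$. For $x\in[0,R]$, define

$$
Q_iu(x)=\sum_j\ell'_j(x+d_i)\,e^{\rho_i(t'_j-d_i-x)}\,u(t'_j-d_i).
$$

Substituting $G(z+d)=G(z)/e_d(z)$ in the definition of $P_{2R}$ gives

$$
e_d(x)P_{2R}(x+d)=(Q_1\otimes\dots\otimes Q_p)G(x).\tag{B.3}
$$

Moreover,

$$
(Q_iu_\eta-u_\eta)(x)=e^{-\rho_ix-(\rho_i+\eta)d_i}\,\big(I_{2R}u_{\rho_i+\eta}-u_{\rho_i+\eta}\big)(x+d_i).
$$

For $|\eta|\le7bR$, the exponential factors here and in the definition of $Q_i$ have modulus at most $e^{9bR^2}$.

By (B.1) and (B.2), there is therefore a constant $C_1\ge1$ such that, for $\kappa\ge C_1$, each operator $U\in\{I_R,Q_1,\dots,Q_p\}$ has the form $Uu(x)=\sum_{z\in Z}k_z(x)u(z)$ with the following properties.

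- **(a)** Every $z\in Z$ has $|z|\le7R$. The points of $Z$ are listed once each as $a+\zeta m$, where $a$ runs over a set of at most $2\kappa R$ points and $m$ runs over $\{0,\dots,R'-1\}$, with $R'\in\{R,2R\}$.
- **(b)** $\sum_z\sup_{[0,R]}|k_z|\le C_1^{\nu}$.
- **(c)** $\sup_{[0,R]}|Uu_\eta-u_\eta|\le\delta_1:=(C_1/\kappa)^\nu$ whenever $|\eta|\le7bR$.

**Step 3: part (i).** Freeze all coordinates except the $i$th at values of modulus at most $7R$. Let $z$ be the vector of these values, with $z_i=0$. As a function of the remaining coordinate, $G$ equals

$$
G(z)\,u_{(Bz)_i},\qquad\text{where }|G(z)|\le e^{25bR^2}\text{ and }|(Bz)_i|\le7bR.\tag{B.4}
$$

Now write

$$
G-P_R=\sum_{i=1}^p\big(I_R^{\otimes(i-1)}\otimes(\mathrm{Id}-I_R)\otimes\mathrm{Id}^{\otimes(p-i)}\big)G .
$$

By (b), (c) and (B.4), this is at most $p\,C_1^{(p-1)\nu}e^{25bR^2}\delta_1$ in modulus. Since $R^2\le\nu$, part (i) follows for large enough $C_*$.

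**Step 4: part (ii).** By (B.3), the function in (ii) equals

$$
\sum_{i=1}^p\big(Q_1\otimes\dots\otimes Q_{i-1}\otimes(Q_i-I_R)\otimes I_R^{\otimes(p-i)}\big)G .
$$

Fix $i$ and call the $i$th summand $V_i$. For $l\ne i$, let $Z_l$ and $k_{l,z}$ be the nodes and coefficients of the operator acting in coordinate $l$. Put $\Delta(x,\eta)=(Q_i-I_R)u_\eta(x)$. By (B.4),

$$
V_i(x)=\sum_z\Delta\big(x_i,(Bz)_i\big)\,G(z)\prod_{l\ne i}k_{l,z_l}(x_l),
$$

where $z_i=0$ and $z_l\in Z_l$ for $l\ne i$. By (c), every value of $\Delta$ here has modulus at most $2\delta_1$.

Write $z=a+\zeta m$ as in (a), with $a_i=m_i=0$, and fix $a$. Then

$$
(Bz)_i=(Ba)_i+\zeta s,\qquad s=\sum_{l\ne i}B_{il}m_l,
$$

and $s$ is an integer with $|s|\le2bR$. Regard $\Delta(x_i,(Ba)_i+\zeta s)$ as a function of $s$, and set it to zero at those integers in this range that do not occur. Let $M=4bR+1$ and $\omega=e^{2\pi\mathrm i/M}$. The discrete Fourier transform expresses this function as

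$$
\sum_{j=0}^{M-1}c_{a,j}(x_i)\,\omega^{js},\qquad \sup_{[0,R]}|c_{a,j}|\le2\delta_1 .
$$

Both $\omega^{js}$ and, by (3.2), $G(a+\zeta m)$ factor over the coordinates of $m$. Summing over $m$ therefore gives the exact identity

$$
V_i(x)=\sum_a\sum_{j=0}^{M-1}G(a)\,c_{a,j}(x_i)\prod_{l\ne i}\Big[\sum_{m_l}k_{l,\,a_l+\zeta m_l}(x_l)\,e^{\zeta m_l(Ba)_l}\,\omega^{jB_{il}m_l}\Big].
$$

Each pair $(a,j)$ contributes one product function, and there are at most $(2\kappa R)^{p-1}M$ pairs.

To bound their supremum norms, apply the triangle inequality inside each bracket and recombine the exponentials by (3.2). The norms add up to at most

$$
2\delta_1M\sum_z|G(z)|\prod_{l\ne i}\sup|k_{l,z_l}|\ \le\ 2\delta_1M\,e^{25bR^2}C_1^{(p-1)\nu}.
$$

Summing over $i$ and enlarging $C_*$ proves (ii). ∎

### Proof of Lemma 2

A product function with supremum norm $\alpha$ can be written as $\alpha\prod_iu_i$ with $|u_i|\le1$. Separate each $u_i$ into real and imaginary parts. This writes $\operatorname{Re}\prod_iu_i$ as a sum of $2^{p-1}$ real products $\prod_iv_i$ with $|v_i|\le1$. For each of them,

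$$
1+\prod_{i=1}^pv_i=2^{1-p}\sum_{\substack{\chi\in\{-1,1\}^p\\ \chi_1\cdots\chi_p=1}}\ \prod_{i=1}^p(1+\chi_iv_i),
$$

because every other monomial averages to zero over these sign vectors. The right side is a sum of $2^{p-1}$ nonnegative products.

Hence $2^{p-1}\alpha+\operatorname{Re}(\alpha\prod_iu_i)$ is a sum of $4^{p-1}$ nonnegative products. Add these identities over the $s$ terms of $V$. The constants used total at most $t$, and what is left of $t$ is one more nonnegative product. ∎

### Proof of Theorem 2

**Step 1: the approximants.** Put $\gamma=b+p$ and $\beta_R=e^{-\gamma R^2}$. Fix an integer $\kappa\ge C_*$ with $(C_*/\kappa)^\kappa\le2^{-p}e^{-\gamma}$. The number $\delta$ of Lemma 1 then satisfies $\delta\le2^{-p}\beta_R$ for every $R\ge1$.

For $c\in\mathbb R^p$, let $E_c(y)=G(y)/G(y-c)$. By (3.1), this is a positive product function. For $R=1,2,4,\dots$, tile $\mathbb R^p$ by the cubes $c+[0,R)^p$ with $c\in R\mathbb Z^p$. On each cube, define

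$$
H_R(y)=E_c(y)\big[\operatorname{Re}P_R(y-c)-\beta_R\big].
$$

By Lemma 1(i), for $x\in[0,R]^p$,

$$
\Big|\frac{\operatorname{Re}P_R(x)-\beta_R}{G(x)}-1\Big|\le2\beta_R\,e^{bR^2/2}\le2e^{-pR^2}<1.\tag{B.5}
$$

The same bound holds for $|H_R/G-1|$ on all of $\mathbb R^p$. Consequently, pointwise,

$$
G=H_1+\sum_{R=1,2,4,\dots}(H_{2R}-H_R).\tag{B.6}
$$

**Step 2: the first term.** By (B.5), the real polynomial $\operatorname{Re}P_1-\beta_1$ has a positive minimum on $[0,1]^p$. Divide this cube into subcubes of side $1/m$, and expand the polynomial about a corner of each. The constant term is at least that minimum. The remaining monomials are product functions, bounded in number, whose supremum norms add up to $O(1/m)$.

For a fixed large $m$, Lemma 2 applies on every subcube. Indicators of boxes and $E_c$ are nonnegative product functions. Hence, on every unit cube, $H_1$ is a sum of $O(1)$ nonnegative product functions.

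**Step 3: the increments.** Consider a cube $c+[0,R)^p$ of the tiling. It lies in a cube of side $2R$ with corner $c-d$, for some $d\in\{0,R\}^p$. With $x=y-c$, we have $E_{c-d}(y)=E_c(y)e_d(x)$. Therefore

$$
\frac{H_{2R}(y)-H_R(y)}{E_c(y)}=\beta_R+\operatorname{Re}\big[e_d(x)P_{2R}(x+d)-P_R(x)\big]-\beta_{2R}\,e_d(x).
$$

By Lemma 1(ii), the bracket is a sum of $O(R^p)$ product functions whose norms total at most $2^{-p}\beta_R$. The last term is a single product function, with norm at most

$$
e^{-4\gamma R^2+2bR^2}\le2^{-p}\beta_R .
$$

Lemma 2 applies with $t=\beta_R$. Thus, on each cube of side $R$, the increment $H_{2R}-H_R$ is a sum of $O(R^p)$ nonnegative product functions. The constant is uniform in $c$ and $R$.

**Step 4: counting.** Multiply (B.6) by $\psi$. Steps 2 and 3 express $f_0$ as a countable sum of bounded nonnegative product functions, each supported on a cube. Discard those with zero integral and normalize the others. This gives an exact mixture $f_0=\sum_kw_kf_k$, which we order by decreasing weight.

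For $\Omega=2^j$, keep the terms that come from $H_1$ or from an increment with $R<\Omega$, and whose cubes lie in $[-\Omega,\Omega)^p$. Their number is at most a constant times

$$
\Omega^p+\sum_{R=1,2,\dots,\Omega/2}(\Omega/R)^pR^p=(j+1)\,\Omega^p .
$$

They add up to $\psi H_\Omega$ on $[-\Omega,\Omega)^p$. By (B.5), the omitted terms have total mass at most

$$
2e^{-p\Omega^2}+\mathbb P_0(\|y\|_\infty\ge\Omega)\le Ce^{-c\Omega^2}.
$$

Given a large $K$, take the largest $j$ for which the bound on the number of terms is at most $K$. Then $\Omega^p\gtrsim K/\log K$, which proves the tail bound. Small $K$ are covered by enlarging $C$.

Given $\epsilon$, take $\Omega$ of order $\sqrt L$ so that the omitted mass is at most $\epsilon/2$. Renormalizing the retained terms gives a mixture within $\epsilon$ of $f_0$, with the stated size and support. The lower bound is Theorem 1. ∎

## C Proof of Theorem 3

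We follow the prior mass and testing method of Ghosal et al. (2000). For a large constant $C_0$, put

$$
K_n=\lceil C_0(\log n)^{p/2}\log\log n\rceil,\qquad J=J_{K_n},\qquad T_n=K_n^{1+4/p}.
$$

Then $J/\log n\to\infty$ and $K_nJ\log n\lesssim T_n$, and $T_n$ has the same order as $n\epsilon_n^2$. For two parameter vectors with the same $K$, the triangle inequality gives

$$
\|f_\theta-f_{\theta'}\|_1\le\|w-w'\|_1+\max_k\sum_{i=1}^p\Big(\|v_{ki}-v'_{ki}\|_1+\sigma^{-1}\max_l|\mu_{kil}-\mu'_{kil}|\Big).\tag{C.1}
$$

**Step 1: an approximating parameter.** Apply Theorem 2 to $\mathrm N(0,\Sigma_0-\sigma^2I)$ with $\epsilon=n^{-2}$. Padding with zero weights if necessary, we obtain a mixture of $K_n$ product laws $\bigotimes_iF_{ki}$ on $[-\Omega,\Omega]^p$, with $\Omega\lesssim\sqrt{\log n}$. Its convolution with $\mathrm N(0,\sigma^2I)$ is within $n^{-2}$ of $f_0$.

We discretize each margin by moment matching, as in Ghosal and van der Vaart (2001). By Carathéodory's theorem, some law $F'_{ki}$ on at most $J$ points of $[-\Omega,\Omega]$ has the same first $J-1$ moments as $F_{ki}$. Taylor's formula and the Hermite polynomial bound $\|\phi_{\sigma^2}^{(J)}\|_1\le\sigma^{-J}\sqrt{J!}$ give, for large $n$,

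$$
\|(F_{ki}-F'_{ki})*\phi_{\sigma^2}\|_1\le\frac{2(\Omega/\sigma)^J}{\sqrt{J!}}\le2\Big(\frac{e\,\Omega^2}{\sigma^2J}\Big)^{J/2}\le n^{-2}.
$$

Next, order the components by the first coordinate of their means, and translate the $k$th by $3kn^{-3}$ along the first axis. By (C.1), the resulting parameter $\theta^*$ satisfies $\|f_{\theta^*}-f_0\|_1\lesssim n^{-2}$. Its component means are at least $3n^{-3}$ apart, and its atoms are $O(\sqrt{\log n})$.

**Step 2: prior mass.** Let $\eta=n^{-4}$. Let $\mathcal E_n$ be the event on which:

- $K=K_n$;
- every atom is within $\eta$ of its value in $\theta^*$;
- every weight vector lies in $(1-\eta)v^*+\eta\mathcal S$, where $v^*$ is its value in $\theta^*$ and $\mathcal S$ is the relevant simplex.

On $\mathcal E_n$, (C.1) gives $\|f-f_0\|_1\lesssim n^{-2}$. Each component mean moves by $O(\eta\sqrt{\log n})$, so the means stay at least $n^{-3}$ apart. Both forms in (2.2) then satisfy $h_{K_n}\ge g(n^{-3})^{K_n}\ge n^{-CK_n}$.

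Under $\Lambda_{K_n}$, the constraint on a weight vector of length $s$ has probability $\eta^{s-1}$. The constraint on an atom has probability at least $n^{-C}$. Hence

$$
\Pi(\mathcal E_n)\ge\exp(-T_n-CK_nJ\log n)\ge e^{-C_2T_n}.
$$

Let $\mathcal L_n(f)=\prod_{j=1}^nf(y_j)/f_0(y_j)$. Uniformly on $\mathcal E_n$,

$$
\mathbb E_0|\mathcal L_n(f)-1|\le n\|f-f_0\|_1\lesssim n^{-1}.
$$

By Fubini's theorem and Markov's inequality, with $\mathbb P_0$-probability tending to one,

$$
\int\mathcal L_n\,\mathrm d\Pi\ge\tfrac12\Pi(\mathcal E_n)\ge\tfrac12e^{-C_2T_n}.\tag{C.2}
$$

**Step 3: the number of components.** Let $A=C_2+1$, and let $\mathcal F_n$ be the set of parameters with $K\le AK_n$ and all $|\mu_{kil}|\le n$. For $K>AK_n$ we have $K^{1+4/p}\ge KK_n^{4/p}$. Since $h_K\le1$, (2.3) gives

$$
\Pi(\mathcal F_n^c)\lesssim e^{-AT_n}+K_nJ\,e^{-n^2/(2\tau^2)}=o(e^{-C_2T_n}).
$$

Because $\mathbb E_0\int_{\mathcal F_n^c}\mathcal L_n\,\mathrm d\Pi=\Pi(\mathcal F_n^c)$, inequality (C.2) implies $\Pi_n(\mathcal F_n^c)\to0$ in probability. This proves the upper bound on $K$.

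**Step 4: contraction.** By (C.1), the densities in $\mathcal F_n$ have an $L_1$ net $\{\tilde f_j\}$ of radius $1/n$ and cardinality at most $\exp(CK_nJ\log n)\le e^{C_3T_n}$.

Let $S_j=\{\tilde f_j>f_0\}$ and $\rho_n=M\sqrt{T_n/n}$, for a constant $M$ to be chosen. Let $\varphi_n$ be the test that rejects when the empirical frequency of some $S_j$ exceeds $\mathbb P_0(S_j)+\rho_n/8$. By Hoeffding's inequality,

$$
\mathbb E_0\varphi_n\le e^{(C_3-M^2/32)T_n}.
$$

Suppose that $f\in\mathcal F_n$ and $\|f-f_0\|_1>\rho_n$, and let $\tilde f_j$ be a net point within $1/n$ of $f$. For large $n$,

$$
\int_{S_j}(f-f_0)\ge\rho_n/2-1/n\ge\rho_n/4 .
$$

Hoeffding's inequality now gives $\mathbb E_f(1-\varphi_n)\le e^{-M^2T_n/32}$. Therefore

$$
\mathbb E_0\Big[(1-\varphi_n)\int_{\mathcal F_n\cap\{\|f-f_0\|_1>\rho_n\}}\mathcal L_n\,\mathrm d\Pi\Big]\le e^{-M^2T_n/32}.
$$

Choose $M$ with $M^2/32>\max(C_2,C_3)$. Together with (C.2) and Step 3, these bounds show that $\Pi_n(\|f-f_0\|_1>\rho_n)\to0$ in probability. Since $\rho_n\lesssim\epsilon_n$, this is the stated rate. The lower bound on $K$ follows from Corollary 1 with $a=1/3$. ∎
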